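\documentclass[11pt]{article}
\usepackage{times,amssymb,amsthm,amsmath,fullpage}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\STD}{\mathsf{SS}}
\newcommand{\wbase}{w_{\mathrm{base}}}
\newcommand{\src}{v_{\mathrm{in}}}
\newcommand{\snk}{v_{\mathrm{out}}}
\newcommand{\eps}{\epsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{obs}{Observation}

\begin{document}
\title{\Large The Price of Steady-State Operation in Multiprocessor CPSs\\ with Delay-Workload Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cyber-physical system (CPS), a slow iteration of the control loop leaves more work for the next one. An, Yang, and Ha proved that, when an iteration is a single task, the least long-run average power is nevertheless that of a steady state. We determine how far this principle extends when an iteration is a task graph on a multiprocessor. In our model, the mapping and the order of tasks on each processor are fixed, iterations do not overlap, speeds are bounded, power is convex in speed, and each workload is a nondecreasing, left-continuous function of the previous end-to-end delay.

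The answer is governed by a parameter $\kappa$ of the graph and its delay-dependent tasks. It is at most the depth of the graph, and equals $1$ for series-parallel graphs. Steady states are optimal for all power and workload functions if and only if $\kappa=1$. The worst-case ratio between the best steady state and the optimum is exactly $2$ for $\kappa=2$, and $\ln\kappa+\ln\ln\kappa\pm O(1)$ for large $\kappa$. For the power law $s^\alpha$ with fixed $\alpha>1$, it is $(\alpha-1+o(1))\ln\kappa/\ln\ln\kappa$. In particular, deliberate oscillation can beat every steady state by an unbounded factor, even on identical processors with cubic power.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The physical world keeps moving while a CPS computes. An object tracker that spends longer on one frame must search a larger part of the next. An, Yang, and Ha~\cite{AYH} formalized power optimization under this \emph{delay-workload dependence}, and found that it has a simple solution: bring the system to its cheapest steady state and leave it there.

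Their iteration is one task on one processor. A control loop, however, usually consists of many tasks, such as feature extraction, tracking, communication, and planning. These run on different processors under precedence constraints, and their workloads respond differently to delay. It remains attractive to run such a loop with a fixed period and fixed speeds. We ask when this is optimal, and how much it can cost otherwise.

Five tasks already show that the question is not a formality. Draw tasks as arcs between the events $\src,u,v,\snk$. The tasks $(\src,u)$ and $(v,\snk)$ may each take any time $d\geq2$, at an energy cost of $\max\{4-d,0\}$. The other three consume no energy. Of these, $(\src,v)$ and $(u,\snk)$ each need time $A$, and $(u,v)$ needs time $B$. The deadline is $100$, and $A$ and $B$ depend on the previous delay as follows.
\begin{center}\small
\begin{tabular}{c|ccc}
\hline
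previous delay & $(0,98]$ & $(98,99]$ & $(99,100]$\\ \hline
$(A,B)$ & $(95,0)$ & $(96,0)$ & $(96,94)$\\ \hline
\end{tabular}
\end{center}
Every steady state spends at least $2$ units of energy per iteration. The periodic sequence of delays $98,99,100,98,\ldots$ spends only $4$ units per three iterations: the system falls behind twice for free, and catches up once.

In this paper, we identify the structure responsible for such savings. We measure it by the \emph{reversal index} $\kappa$ (Definition~\ref{def:kappa}). For systems with a fixed mapping and task order, non-overlapping iterations, convex power, and nondecreasing left-continuous workloads, we
\begin{itemize}
\item prove that the best steady state consumes at most
\[
\rho(\kappa):=\inf_{y>0}\Bigl(1+\frac1y\Bigr)\ln(1+\kappa y)
\]
times the optimal long-run average power (Theorem~\ref{thm:upper});
\item show that a graph, with a given set of delay-dependent tasks, guarantees the optimality of steady states exactly when $\kappa=1$ (Theorem~\ref{thm:char});
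\item determine the asymptotic worst-case ratio for power functions of bounded degree, including its leading constant (Theorem~\ref{thm:poly});
\item and show that $\rho(\kappa)$ is exact for $\kappa\leq2$ and tight up to an additive constant for all $\kappa$ (Theorem~\ref{thm:lower}).
\end{itemize}
The guarantee depends neither on the number of processors nor on how steep the power and workload functions are. For example, $\rho(3)<2.75$.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:char} the characterization. Section~\ref{sec:poly} treats polynomial power, where a simple construction shows why the ratio is unbounded. Section~\ref{sec:lower} gives the finer constructions needed for general convex power.

\subsection{Related Work}

Delay-workload dependence was modeled by Yang and Ha~\cite{YH15}, who later considered multimode systems~\cite{YH16}. The closest result to ours is the single-task theorem of~\cite{AYH}, whose model and three-phase policy we adopt. Its proof applies Jensen's inequality to the average speed. With several tasks the average speed is a vector, which need not dominate the speed vector of any one steady state, so that argument does not carry over.

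Minimizing the energy of \emph{one} execution of a task graph is well studied~\cite{PSU,ABDR,SFMT}. Our model of an iteration is the fixed-mapping model of Aupy et al.~\cite{ABDR} with general convex power functions, and is a convex version of the time-cost tradeoff problem~\cite{Ful}. In these works the workloads do not depend on earlier decisions. In control theory, optimality of steady-state operation is certified by dissipativity~\cite{AAR}. That is a condition on an individual system, whereas we seek structural conditions and worst-case ratios.

Series-parallel networks~\cite{Duf} are known to be the ones in which optimal flows respond monotonically to parameters~\cite{GP,GV}, and in which Braess's paradox cannot occur~\cite{CK,Mil}. The case $\kappa=1$ of our exchange lemma is a counterpart, for event times, of the substitutes-and-complements theory of~\cite{GP,GV}. Counting the alternations of a path is the idea behind the linear bounds on the severity of Braess's paradox~\cite{Rou,LRTW}, and our graph in Section~\ref{sec:poly} resembles the Braess graphs of~\cite{Rou}. The reversal index is also akin to the serial-parallel width studied in~\cite{DM}. What is new here is the connection to steady-state operation, together with the fact that a linear distortion in one iteration amortizes to a tight logarithmic loss.

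Finally, the function $\rho$ has appeared before in an unrelated setting. It is the constant of Vovk and Wang~\cite{VW} for merging $\kappa$ p-values by their harmonic mean, which comes from a bound of Embrechts and Puccetti~\cite{EP}. Our proofs do not use these results.

\section{Problem Formulation}
\label{sec:model}

\subsection{Model}

As in~\cite{AYH}, each processor has maximum speed $1$, and a workload is measured by the time it takes at that speed. Vectors are compared coordinatewise, and $x^+:=\max\{x,0\}$.

\subsubsection{Task graph}
An iteration is a finite directed acyclic multigraph $G=(V,A)$ with source $\src$ and sink $\snk$. Arcs are tasks, and a task can start once all tasks entering its tail have finished. A \emph{route} is a directed path from $\src$ to $\snk$, and every vertex lies on a route. The \emph{depth} is the largest number of tasks on a route. Arcs of zero workload express pure precedence constraints. They can encode any partial order, including a fixed order among the tasks that share a processor.

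\subsubsection{Power consumption}
Task $a$ has a nondecreasing, convex, continuous power function $P_a:[0,1]\to\mathbb{R}_{\geq0}$, and the speeds of different tasks are chosen independently. Idle power is the same under every policy, so we subtract it and assume $P_a(0)=0$. Adding it back only brings our ratios closer to $1$. By convexity, the least energy needed to process workload $w$ in time $d\geq w$ is
\[
c_a(w,d):=d\,P_a(w/d),\qquad c_a(0,0):=0.
\]
This function is continuous, nondecreasing in $w$, and convex and nonincreasing in $d$. Moreover, for $w\leq w'$,
\begin{equation}\label{eq:sub}
c_a(w',d)-c_a(w,d)=\int_w^{w'}P_a'(y/d)\,dy\quad\text{is nonincreasing in } d\geq w'.
\end{equation}

A \emph{schedule} for a workload vector $w$ with \emph{delay} $t$ is a vector of durations $d\geq w$ whose sum along every route is at most $t$. Let $E(w,t)$ be the minimum of $\sum_a c_a(w_a,d_a)$ over these schedules, or $\infty$ if there is none. Then $E$ is nondecreasing in $w$, convex and nonincreasing in $t$, and, by compactness, lower semicontinuous.

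An optimal schedule can be chosen \emph{tight}. This means that there are event times $x:V\to\mathbb{R}$ with $x(\src)=0$, $x(\snk)=t$, and $d_a=x(v)-x(u)$ for every task $a=(u,v)$. Indeed, for $v\neq\snk$ we can take $x(v)$ to be the longest duration of a directed path from $\src$ to $v$, and this shortens no task.

\subsubsection{Delay-workload dependence}
Let $T$ be the real-time constraint. An iteration of delay $t\in(0,T]$ is followed by one with workload vector $W(t)$. Each $W_a$ is nondecreasing and left-continuous, which covers continuous relations as well as the staircase bounds used in~\cite{AYH}. A set $S\subseteq A$ of tasks is designated \emph{delay-dependent}, and $W_a$ is constant for $a\notin S$. The first iteration has a given workload vector $w^1$. For some $\wbase>0$, the vector $w^1$ and each $W(t)$ have a coordinate of at least $\wbase$.

\begin{defn}[Execution trace]
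An \emph{execution trace} is a sequence $t_1,\ldots,t_n\in(0,T]$ whose energy $E(w^1,t_1)+\sum_{i<n}E(W(t_i),t_{i+1})$ is finite. Its \emph{average power} is this energy divided by $\sum_i t_i$.
\end{defn}

A delay is \emph{reachable} if it occurs in a trace. Throughout, we consider only \emph{sustainable} systems, namely those that have traces of every length.

\subsection{Steady States and Cycles}

\begin{defn}[Cycle, steady state]
A \emph{cycle} is a sequence $t_1,\ldots,t_m$ of reachable delays whose \emph{power}
\[
\frac{\sum_{i=1}^m E(W(t_i),t_{i+1})}{\sum_{i=1}^m t_i},\qquad t_{m+1}:=t_1,
\]
is finite. A \emph{steady state} is a cycle with $m=1$. Let $\OPT$ be the infimum power of a cycle, and $\STD$ the infimum power of a steady state.
\end{defn}

The following lemma justifies the name $\OPT$. Its proof is deferred to Section~\ref{sec:deferred}.

\begin{lemma}[Asymptotic optimum]\label{lem:opt}
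No policy does asymptotically better than repeating cycles, even if it knows the time horizon. That is, $\OPT$ is finite, and the infimum average power of the traces of length $n$ tends to $\OPT$ as $n\to\infty$.
\end{lemma}

\paragraph*{Staircase systems}
All our examples have the following form. Given delays $\tau_0<\cdots<\tau_{L-1}$ and workload vectors $w^{(0)}\leq\cdots\leq w^{(L-1)}$, set $T:=\tau_{L-1}$ and $w^1:=w^{(L-1)}$. Let $W(t):=w^{(i)}$ for the least $i$ with $t\leq\tau_i$. Since $E(w,t)/t$ is nonincreasing in $t$,
\begin{equation}\label{eq:stair}
\STD\geq\min_i E(w^{(i)},\tau_i)/\tau_i.
\end{equation}
We call the cyclic sequence $\tau_0,\ldots,\tau_{L-1}$ the \emph{sawtooth}. If its energy is finite, then the system is sustainable and $\OPT$ is at most the power of the sawtooth.

\subsection{Problem Statement}

\begin{defn}[Reversal index]\label{def:kappa}
A \emph{cut} is a set $Z\subset V$ with $\snk\in Z$ and $\src\notin Z$ such that both $Z$ and $V\setminus Z$ induce connected graphs when directions are ignored. A task $(u,v)$ \emph{leaves} $Z$ if $u\in Z$ and $v\notin Z$. The \emph{reversal index} of $(G,S)$ is
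\[
\kappa:=1+\max_{\text{route }Q,\ \text{cut }Z}\bigl|\{a\in Q\cap S\mid a\text{ leaves }Z\}\bigr|.
\]
\end{defn}

\begin{obs}[Range of the index]\label{obs:kappa}
The index is at most the depth, and at most one plus the largest number of delay-dependent tasks on a route. It exceeds $1$ if and only if some simple undirected path from $\src$ to $\snk$ traverses a task of $S$ backward.
\end{obs}
\begin{proof}
A route enters a cut once more than it leaves it, which gives the first bound. The second is immediate. If $(u,v)$ leaves a cut $Z$, join $\src$ to $v$ outside $Z$ and $u$ to $\snk$ inside $Z$ to obtain the path. Conversely, given the path, delete the backward task. Grow the two remaining parts by adjacent vertices until they partition $V$.
\end{proof}

Every simple undirected source-sink path is a route precisely when $G$ is two-terminal series-parallel~\cite{Duf,Mil}. Such graphs therefore have $\kappa=1$, and for $S=A$ no others do. The example of Section~\ref{sec:intro} has $\kappa=2$. Our problem can now be stated as follows.
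\begin{quote}
Determine the \emph{price of steady-state operation} $\Pi(\kappa)$, the supremum of $\STD/\OPT$ over all systems with reversal index at most $\kappa$ and $\OPT>0$.
\end{quote}

\section{Steady-State Operation: the Upper Bound}
\label{sec:upper}

\subsection{Overview}

Compared with standing still, a cycle saves energy whenever its delay rises. Each level that it passes on the way up is passed again on the way down, with a larger workload. If extra time were always worth more under a larger workload, the descents would cancel all the savings. This fails in general, but we show that $\kappa z$ extra units of time under the larger workload are worth at least $z$ units under the smaller one. Integrating this comparison over the levels turns the dilation by $\kappa$ into a loss of about $\ln\kappa$.

\subsection{Policy}

Any steady state $\tau$ can be entered by the policy of~\cite{AYH}. Run every task at full speed and as early as possible, until the current workload $w$ satisfies $E(w,\tau)<\infty$. From then on, use an optimal schedule of delay $\tau$ in each iteration. By induction and the monotonicity of $W$, the delays of the first phase are at most those of a trace that reaches $\tau$. Hence this phase is finite and respects $T$, and the average power converges to $E(W(\tau),\tau)/\tau$. The policy thus achieves $\STD$ if this infimum is attained, and comes arbitrarily close otherwise.

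\subsection{Analysis}

\begin{thm}[Near-optimality of steady states]\label{thm:upper}
Every system with reversal index at most $\kappa$ satisfies
$\STD\leq\rho(\kappa)\cdot\OPT$.
\end{thm}

Letting $y\to0$ in the definition of $\rho$ gives $\rho(\kappa)\leq\kappa$, so $\STD=\OPT$ when $\kappa=1$. Choosing $y=\ln\kappa$ gives $\rho(\kappa)\leq\ln\kappa+\ln\ln\kappa+1+o(1)$.

\subsubsection{Exchanging time between two iterations}

\begin{lemma}[Dilated exchange]\label{lem:exchange}
Let $w\leq w'$ agree outside $S$, let $z>0$, and suppose $E(w',t)<\infty$. Then
\[
E(w,t)-E(w,t+z)\ \leq\ E(w',t)-E(w',t+\kappa z).
\]
\end{lemma}
\begin{proof}
All four terms are finite by monotonicity. Take a tight optimal schedule $d$ for $(w,t+z)$ with event times $x$, and a tight optimal schedule $d'$ for $(w',t)$ with event times $x'$. Put $\Delta:=x-x'$, so that $\Delta(\src)=0$ and $\Delta(\snk)=z$.

We first turn the level sets of $\Delta$ into cuts. Ignore directions, and fix $r\in[0,z)$. Let $U_r$ be the component of $\src$ in the subgraph induced by $\{v\mid\Delta(v)\leq r\}$. Let $Z_r$ be the component of $\snk$ in $G-U_r$. Every other component of $G-U_r$ is adjacent to $U_r$, so $Z_r$ is a cut. An arc with exactly one end in $Z_r$ has its other end in $U_r$. Its end in $Z_r$ has $\Delta>r$, since it would otherwise belong to $U_r$.

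For a task $a=(u,v)$, define
\[
\mu_a:=\int_0^z\bigl(\mathbf{1}[v\in Z_r]-\mathbf{1}[u\in Z_r]\bigr)\,dr.
\]
By the previous paragraph, the integrand is either $0$ or $\mathbf{1}[\Delta(v)>r]-\mathbf{1}[\Delta(u)>r]$. The latter expression never changes sign, and its integral over $\mathbb{R}$ is $d_a-d'_a$. Hence $\mu_a$ lies between $0$ and $d_a-d'_a$. For every route $Q$, telescoping and Definition~\ref{def:kappa} give
\begin{equation}\label{eq:mu}
\sum_{a\in Q}\mu_a=z,\qquad\sum_{a\in Q\cap S}(-\mu_a)^+\leq(\kappa-1)z.
\end{equation}

Now define new durations
\[
e_a:=d_a-\mu_a,\qquad
e'_a:=\begin{cases}d'_a+\mu_a&\text{if }a\notin S,\\ d'_a+\mu_a^+&\text{if }a\in S.\end{cases}
\]
Both $d_a-\mu_a$ and $d'_a+\mu_a$ lie between $d_a$ and $d'_a$. It follows that $e\geq w$ and $e'\geq w'$. By~\eqref{eq:mu}, $e$ is a schedule with delay $t$, and $e'$ is a schedule with delay $t+\kappa z$. It remains to show, for each task, that
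\[
c_a(w_a,e_a)+c_a(w'_a,e'_a)\leq c_a(w_a,d_a)+c_a(w'_a,d'_a).
\]

\emph{Case 1.} $a\notin S$. Here $w_a=w'_a$. The new durations lie between the old ones and have the same sum, so convexity applies.

\emph{Case 2.} $a\in S$ and $\mu_a\leq0$. Neither duration decreases.

\emph{Case 3.} $a\in S$ and $\mu_a>0$. Then $d'_a\leq d_a-\mu_a$, and
\begin{align*}
c_a(w_a,d_a-\mu_a)-c_a(w_a,d_a)&\leq c_a(w_a,d'_a)-c_a(w_a,d'_a+\mu_a)\\
&\leq c_a(w'_a,d'_a)-c_a(w'_a,d'_a+\mu_a),
\end{align*}
by convexity and by~\eqref{eq:sub}, respectively.
\end{proof}

\subsubsection{Amortizing over a cycle}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a cycle $t_1,\ldots,t_m$ and write $F_i(t):=E(W(t_i),t)$. Fix $y>0$, and put
\[
\eps:=\frac1{1+y},\qquad\Lambda:=\eps+\kappa(1-\eps)\geq1,\qquad
C:=\frac{\ln(\Lambda/\eps)}{1-\eps}=\Bigl(1+\frac1y\Bigr)\ln(1+\kappa y).
\]
Since $\ln(1/\eps)\geq1-\eps$, we have $C\geq1$. Each $t_i$ is reachable, so $F_i(t_i)\geq\STD\cdot t_i$. It therefore suffices to prove
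\begin{equation}\label{eq:goal}
\sum_iF_i(t_i)\leq C\sum_iF_i(t_{i+1}).
\end{equation}

Call $i$ an \emph{ascent} if $t_{i+1}>t_i$, and a \emph{descent} otherwise. For a descent $k$, let $X_k:=t_k-t_{k+1}$, and let $H_k(x):=F_k(t_{k+1}+x)$ for $x\geq0$. For every ascent $i$, some descent $k$ has $t_{k+1}\leq t_i<t_k$, whence $F_i(t_i)\leq F_k(t_{k+1})<\infty$. Being convex and lower semicontinuous, $F_i$ is then continuous on $[t_i,\infty)$. Thus
\[
F_i(t_i)-F_i(t_{i+1})=\int_{t_i}^{t_{i+1}}\phi_i(z)\,dz,
\]
where $-\phi_i$ is the right derivative of $F_i$.

Consider a level $z\notin\{t_1,\ldots,t_m\}$. There are as many ascents $i$ with $t_i<z<t_{i+1}$ as descents $k$ with $t_{k+1}<z<t_k$. Match them arbitrarily. A matched pair has $W(t_i)\leq W(t_k)$. Put $x:=z-t_{k+1}$ and $t:=t_{k+1}+\eps x$. Convexity and Lemma~\ref{lem:exchange} give
\[
\phi_i(z)\leq\frac{F_i(t)-F_i(z)}{z-t}\leq\frac{F_k(t)-F_k(t+\kappa(z-t))}{z-t}=\frac{H_k(\eps x)-H_k(\Lambda x)}{(1-\eps)x}.
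\]
Summing over the pairs and integrating over $z$, we obtain
\begin{equation}\label{eq:charge}
\sum_{\text{ascents }i}\bigl(F_i(t_i)-F_i(t_{i+1})\bigr)\leq\sum_{\text{descents }k}J_k,\qquad
J_k:=\int_0^{X_k}\frac{H_k(\eps x)-H_k(\Lambda x)}{(1-\eps)x}\,dx.
\end{equation}

The integral $J_k$ is of Frullani type. Since $H_k$ is nonnegative and nonincreasing, for $0<\sigma<X_k$ we have
\begin{align*}
\int_\sigma^{X_k}\frac{H_k(\eps x)-H_k(\Lambda x)}{x}\,dx
&=\int_{\eps\sigma}^{\Lambda\sigma}\frac{H_k(x)}x\,dx-\int_{\eps X_k}^{\Lambda X_k}\frac{H_k(x)}x\,dx\\
&\leq H_k(0)\ln\frac\Lambda\eps-H_k(X_k)\ln\frac1\eps.
\end{align*}
Let $\sigma\to0$, and use $\ln(1/\eps)\geq1-\eps$ again. This yields
\[
J_k\leq C\,H_k(0)-H_k(X_k)=C\,F_k(t_{k+1})-F_k(t_k),
\]
which also holds when $X_k=0$. Substituting into~\eqref{eq:charge} proves~\eqref{eq:goal}.
\end{proof}

\subsection{Deferred Proof}
\label{sec:deferred}

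\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Reaching a cycle and repeating it shows that the limit superior is at most $\OPT$. Fix a real number $\lambda$ with $0\leq\lambda<\OPT$; if there is none, we are done. We show that the limit inferior is at least $\lambda$. Since average power never exceeds $\sum_aP_a(1)$, this also proves that $\OPT$ is finite.

Let $t_0$ be the least delay with $E(w^1,t_0)<\infty$. Every delay in $[t_0,T]$ is reachable. We claim that, for some $\delta>0$,
\begin{equation}\label{eq:small}
E(W(u),v)\geq\lambda u\quad\text{whenever }t_0\leq u\leq v\leq T\text{ and }v-u\leq\delta.
\end{equation}
Otherwise there is a sequence of violating pairs along which $u$ and $v$ tend to some $t\in[t_0,T]$, and $W(u)$ tends to some $w$. Monotonicity and left-continuity give $w\geq W(t)$. By lower semicontinuity, $E(W(t),t)\leq E(w,t)\leq\lambda t$, contradicting $\lambda<\OPT$.

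Take a trace $t_1,\ldots,t_n$, and set $i_1:=1$. Let $j_m$ be the last index with $t_{j_m}\leq t_{i_m}$. If $j_m<n$, continue with $i_{m+1}:=j_m+1$. Whenever $j_m>i_m$, the delays $t_{i_m},\ldots,t_{j_m-1}$ form a cycle, because raising the closing delay from $t_{j_m}$ to $t_{i_m}$ cannot increase the energy. Hence
\[
\sum_{l=i_m}^{j_m-1}E(W(t_l),t_{l+1})\geq\lambda\sum_{l=i_m}^{j_m-1}t_l.
\]
Only the indices $j_m$ remain. For $m\geq2$ and $j_m<n$, we have
\[
t_1\leq t_{i_{m-1}}<t_{j_m}\leq t_{i_m}<t_{i_{m+1}}=t_{j_m+1}.
\]
The rises $t_{j_m+1}-t_{j_m}$ at these indices therefore sum to at most $2T$, and~\eqref{eq:small} applies to all but at most $2T/\delta$ of them. Thus the energy of the trace is at least $\lambda\bigl(\sum_lt_l-(2+2T/\delta)T\bigr)$. Since $\sum_lt_l\geq n\wbase$, the lemma follows.
\end{proof}

\section{Characterizing Exact Optimality}
\label{sec:char}

We now show that the phenomenon of Section~\ref{sec:intro} occurs on every graph where Theorem~\ref{thm:upper} leaves room for it.

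\begin{thm}[Characterization]\label{thm:char}
Fix $G$ and $S$. We have $\STD=\OPT$ for every system on $(G,S)$ if and only if $\kappa=1$. In particular, when all tasks may be delay-dependent, this holds if and only if $G$ is two-terminal series-parallel.
\end{thm}
\begin{proof}
($\Leftarrow$) This is Theorem~\ref{thm:upper}.

($\Rightarrow$) Suppose $\kappa>1$. By Observation~\ref{obs:kappa}, a simple undirected source-sink path $Y$ traverses some $a\in S$ backward. Choose event times that increase strictly along every arc, from $0$ at the source to some $\bar t$ at the sink. Give each task a workload equal to half its resulting duration. Let $w(\omega)$ be this workload vector with $\omega$ added to coordinate $a$.

Let $\Phi$ be the number of routes, and $f_b\geq1$ the number of routes through task $b$. Let $k_b:=1$ if $b$ is on $Y$, and $k_b:=0$ otherwise. Define
\[
P_b(s):=\max\{k_bs,\ f_b(3s-1)+k_b|1-2s|\}.
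\]
This function is convex, nonnegative, and zero at $0$, and hence nondecreasing. The second term attains the maximum for $s\geq1/3$. Therefore $c_b(w,d)\geq f_b(3w-d)+k_b|d-2w|$, with equality if $d\leq3w$.

Consider a tight schedule for $w=w(\omega)$ with delay $\bar t+\eta$. Summing over routes gives $\sum_bf_bd_b=\Phi(\bar t+\eta)$ and $\sum_bf_bw_b=\Phi\bar t/2+f_a\omega$. The sum of $d_b-2w_b$ along $Y$, with backward tasks counted negatively, is $\eta+2\omega$. Hence
\begin{equation}\label{eq:local}
E(w(\omega),\bar t+\eta)\geq\tfrac12\Phi\bar t+3f_a\omega-\Phi\eta+|\eta+2\omega|.
\end{equation}
Equality holds when $|\eta|$ and $|\omega|$ are small. To see this, put the sink at $\bar t+\eta$, and move the inner vertices of $Y$ so that $d_b=2w_b$ on all its tasks but the last. All durations then remain in $[w_b,3w_b]$.

Take a small $\eta>0$ and let $\omega:=\Phi\eta/(2f_a)\geq\eta/2$. Form the staircase system with delays $\bar t-\eta,\ \bar t+\eta$ and workloads $w(-\omega),\ w(\omega)$. By~\eqref{eq:stair} and~\eqref{eq:local}, and by evaluating the sawtooth,
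\[
\STD\geq\frac\Phi2+\frac{2\omega+\eta}{\bar t+\eta},\qquad
\OPT\leq\frac\Phi2+\frac{2\omega-\eta}{\bar t}.
\]
Since $\omega/\eta$ is fixed, $\STD>\OPT$ for sufficiently small $\eta$.
\end{proof}

\section{Tight Bounds: Polynomial Power}
\label{sec:poly}

We say that a system has \emph{degree} $\alpha$ if every $P_a(s)/s^\alpha$ is nonincreasing on $(0,1]$. This includes the usual model $P_a(s)=s^\alpha$, and polynomials of degree at most $\alpha$ with nonnegative coefficients.

\begin{thm}[Price under polynomial power]\label{thm:poly}
Fix $\alpha>1$. Over the systems of degree $\alpha$ with reversal index at most $\kappa$ and $\OPT>0$, the supremum of $\STD/\OPT$ is
\[
(\alpha-1+o(1))\frac{\ln\kappa}{\ln\ln\kappa}\qquad\text{as }\kappa\to\infty.
\]
The lower bound holds on four processors whose power functions are positive multiples of $s^\alpha$. It also holds on sufficiently many identical processors of power $s^\alpha$.
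\end{thm}

\subsection{Upper Bound}

\begin{proof}[Proof of the upper bound]
Fix $K>1$ and a cycle, and keep the notation from the proof of Theorem~\ref{thm:upper}. The \emph{parent} of an ascent $i$ is the nearest index $k$ before $i$, in cyclic order, with $t_k>t_i$. All of $t_{k+1},\ldots,t_i$ are then at most $t_i$. Consequently, $k$ is a descent, and ascents with the same parent have disjoint intervals $(t_i,t_{i+1})$. For an ascent $i$ with parent $k$, put $p_i:=t_i-t_{k+1}$ and $q_i:=t_{i+1}-t_{k+1}$.

\emph{Case 1.} $q_i\leq Kp_i$. Average the optimal schedules for $F_i(t_{i+1})$ and $F_k(t_{k+1})$ with weights $p_i/q_i$ and $1-p_i/q_i$. The result is a schedule for $W(t_i)$ with delay $t_i$. Each duration is at least $1/K$ times its value in the first schedule. By the degree assumption, $F_i(t_i)\leq K^{\alpha-1}F_i(t_{i+1})$.

\emph{Case 2.} $q_i>Kp_i$. Lemma~\ref{lem:exchange} gives
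\[
F_i(t_i)-F_i(t_{i+1})\leq H_k(p_i)-H_k(p_i+\kappa(q_i-p_i))\leq H_k(p_i)-H_k(\kappa q_i).
\]
Fix $k$ and $x>0$. If $x\in(p_i,\kappa q_i)$, then $(p_i,q_i)$ meets $[x/\kappa,x]$. All but at most two such intervals lie inside $[x/\kappa,x]$, and in Case~2 each has $q_i/p_i>K$. So there are at most $2+\log_K\kappa$ of them. Integrating against $-H_k'$ shows that the right-hand sides for parent $k$ sum to at most $(2+\log_K\kappa)H_k(0)$.

For a descent $k$ we also have $F_k(t_k)\leq H_k(0)=F_k(t_{k+1})$. Thus~\eqref{eq:goal} holds with $C=\max\{K^{\alpha-1},\,3+\log_K\kappa\}$. For large $\kappa$, choose $K^{\alpha-1}=\ln\kappa/(\ln\ln\kappa)^2$.
\end{proof}

\subsection{Lower Bound}

The construction has a chain of power-hungry tasks, divided into blocks. As the delay grows, delay-dependent links merge the blocks into longer ones. Standing still at any stage requires running the whole chain almost at full speed. Yet a single iteration at full speed undoes all the stages at once.

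\begin{proof}[Proof of the lower bound]
For a large integer $L$, put
\[
K:=(L\ln L)^{1/(\alpha-1)},\qquad q:=\lceil K\ln L\rceil,\qquad N:=q^L,\qquad M:=KN.
\]
The vertices are $r_j,u_j,v_j,e_j$ for $1\leq j\leq N$, with $\src=r_1$ and $\snk=e_N$. There are precedence arcs $(r_j,u_j)$ and $(v_j,e_j)$ of zero workload, and four groups of tasks:
\begin{itemize}
\item \emph{core} tasks $(u_j,v_j)$, of workload $1$;
\item \emph{links} $(v_j,u_{j+1})$, of workload $M$ when \emph{on} and $0$ when \emph{off};
\item tasks $(r_j,r_{j+1})$, of workload $M+1$;
\item tasks $(e_j,e_{j+1})$, of workload $M+1$.
\end{itemize}
Each group is totally ordered, so it fits on one processor. The core processor has power $s^\alpha$. The other three have power $s^\alpha/B$, for an integer $B$ chosen below. Only the links are delay-dependent, so the reversal index is at most $N$.

Every route contains an interval $j,\ldots,j'$ of core tasks. Suppose core task $l$ takes time $1+x_l$, and all other tasks run at full speed. The duration of the route is then
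\begin{equation}\label{eq:route}
t^*+\sum_{l=j}^{j'}x_l-M\cdot(\text{number of its links that are off}),\qquad t^*:=(N-1)(M+1)+1.
\end{equation}
Form the staircase system with $\tau_i:=t^*+Kq^i$ for $0\leq i<L$, where link $j$ is off in $w^{(i)}$ exactly when $q^{i+1}$ divides $j$. These workloads are nondecreasing in $i$, and $t^*/T\geq1-1/N$.

In $w^{(i)}$, the links that are on join the core tasks into blocks of size $q^{i+1}$. By~\eqref{eq:route}, a schedule with delay $\tau_i$ has $\sum x_l\leq Kq^i$ in each block. So the average of the $x_l$ is at most $K/q$. A core task uses energy $(1+x_l)^{1-\alpha}$. By Jensen's inequality and~\eqref{eq:stair},
\[
\STD\geq\frac{N(1+K/q)^{1-\alpha}}{T}=(1-o(1))\frac NT.
\]

Now consider the sawtooth. For $i<L-1$, choosing all $x_l=K$ schedules $w^{(i)}$ with delay $\tau_{i+1}$. Choosing all $x_l=0$ schedules $w^{(L-1)}$ with delay $\tau_0$. If $B\geq3LT$, the other three processors use at most one unit of energy over the whole cycle. Hence
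\[
\OPT\leq\frac{N+LN(1+K)^{1-\alpha}+1}{Lt^*}=(1+o(1))\frac{N}{LT}.
\]
The ratio is at least $(1-o(1))L$, while $\ln N=(1+o(1))L\ln L/(\alpha-1)$. Taking the largest $L$ with $N\leq\kappa$ proves the bound.

For identical processors, replace each core task by $B$ parallel copies, and give every processor power $s^\alpha$. This multiplies $E$ by $B$ and adds no delay-dependent task.
\end{proof}

\section{Tight Bounds: the General Case}
\label{sec:lower}

\begin{thm}[Price of steady-state operation]\label{thm:lower}
We have $\Pi(1)=1$ and $\Pi(2)=2$. For all sufficiently large $\kappa$,
\[
\ln\kappa+\ln\ln\kappa-7\ \leq\ \Pi(\kappa)\ \leq\ \rho(\kappa)\ \leq\ \ln\kappa+\ln\ln\kappa+2.
\]
Likewise, the supremum of $\STD/\OPT$ over systems of depth at most $h$ with $\OPT>0$ is $\ln h+\ln\ln h\pm O(1)$.
\end{thm}

The upper bounds and the value $\Pi(1)=1$ follow from Theorem~\ref{thm:upper} and Observation~\ref{obs:kappa}. The rest of this section proves the lower bounds.

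\subsection{From Route Packings to Systems}

We use two kinds of tasks. A \emph{rigid} task has $P_a=0$. An \emph{elastic} task of \emph{size} $b_a$ and \emph{rate} $\pi_a$ has constant workload $b_a$ and power $P_a(s)=\pi_a(2s-1)^+$, so its energy in time $d$ is $\pi_a(2b_a-d)^+$. The \emph{natural length} of a path is its least duration at zero energy: a rigid task contributes its workload, and an elastic task twice its size. Let $D:=\sum_{a\text{ elastic}}\pi_ab_a$ be the energy of an iteration at full speed.

\begin{lemma}[Packing criterion]\label{lem:pack}
Let $\beta\in(0,1)$, $C>0$, $t^*>0$, and $0<z_0<z_1$. Consider a graph of rigid and elastic tasks whose workloads $w(z)$ are nondecreasing in $z\in[z_0,z_1]$. Suppose that the following hold for each $z$.
\begin{enumerate}
\item Every route has total workload at most $t^*$ and natural length at most $t^*+z$.
\item The routes of natural length at least $t^*+(1-\beta^2)z$ can be given nonnegative weights of total at least $C/z$, so that the weight through each elastic task is at most its rate.
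\end{enumerate}
Then, after one rigid task of constant workload is appended in series, the graph carries a system with
\[
\frac{\STD}{\OPT}\geq(1-\beta)^3\,\frac{C\ln(z_1/z_0)}{D}.
\]
\end{lemma}
\begin{proof}
Let $\zeta_i:=z_0(1-\beta)^{-i}$, and let $L$ be the number of indices $i\geq0$ with $\zeta_i\leq z_1$. Since $\ln\frac1{1-\beta}\leq\frac\beta{1-\beta}$, we have $L\geq\frac{1-\beta}\beta\ln(z_1/z_0)$. Appending a long rigid task increases $t^*$ and preserves both conditions. We may therefore assume $t^*\geq(1-\beta)(t^*+z_1)$.

Form the staircase system with $\tau_i:=t^*+(1-\beta)\zeta_i$ and $w^{(i)}:=w(\zeta_i)$. Since $\tau_{i+1}=t^*+\zeta_i$, Condition~1 shows that the ascents of the sawtooth cost nothing and its descent costs at most $D$. Hence $\OPT\leq D/(Lt^*)$.

In a schedule for $w^{(i)}$ with delay $\tau_i$, the elastic tasks of each weighted route satisfy $\sum(2b_a-d_a)^+\geq(\beta-\beta^2)\zeta_i$. Summing with the weights of Condition~2 shows that the energy is at least $C\beta(1-\beta)$. By~\eqref{eq:stair}, $\STD\geq C\beta(1-\beta)/T>0$, and so $\OPT>0$ by Theorem~\ref{thm:upper}. The claim follows from $t^*/T\geq1-\beta$.
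\end{proof}

\subsection{Reversal Index Two}

\begin{lemma}[Exact price for index two]\label{lem:two}
$\Pi(2)\geq2$.
\end{lemma}
\begin{proof}
For $1\leq b\leq n$, take elastic tasks $(\src,u_b)$ and $(v_b,\snk)$ of size $b$ and rate $b^{-2}$. For $b=0$, take the same two arcs with zero workload. Let $t^*:=4n$. For all $0\leq b,b'\leq n$, add a rigid task $(u_b,v_{b'})$ of workload $t^*-b-b'-(b+b'-z)^+$. Each route has one delay-dependent task, so $\kappa\leq2$. The route through $u_b$ and $v_{b'}$ has total workload at most $t^*$ and natural length $t^*+\min\{b+b',z\}$. This is Condition~1.

Let $m:=\lceil z\rceil$. For each $b$ with $m/2<b\leq n$, put weight $b^{-2}$ on the route with sizes $(b,(m-b)^+)$, and on its mirror image. These routes have natural length $t^*+z$. A task of size $b>m/2$ carries weight $b^{-2}$. A task of size $b'$ with $1\leq b'\leq m/2$ carries at most $(m-b')^{-2}\leq b'^{-2}$. The total weight is at least $\frac4{z+3}-\frac2n$, which is $(4-o(1))/z$ uniformly for $z\in[\ln n,\,n/\ln n]$.

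Finally, $D=2\sum_{b=1}^n1/b=(2+o(1))\ln n$. Apply Lemma~\ref{lem:pack}, and let $n\to\infty$ and $\beta\to0$.
\end{proof}

\subsection{Large Reversal Index}

We keep the two-sided form of the last construction, but replace each elastic task by a gadget whose natural length can be adjusted.

\subsubsection{Ladders}

Fix a large integer $N$. A \emph{ladder} of \emph{scale} $R$ and rate $\pi$ has elastic tasks $1,\ldots,N-1$, each of size $b:=R/(N-1)$ and rate $\pi$. For all $0\leq j<j'\leq N$, a rigid link of \emph{span} $\sigma=j'-j$ leads from the end of task $j$ to the start of task $j'$. Here $0$ stands for the entrance of the ladder, and $N$ for its exit. At \emph{setting} $y\in(0,1]$, this link has workload
\[
b\bigl(2\sigma-2+\min\{1,\sigma/p\}\bigr),\qquad\text{where }p:=\frac N{1+(N-1)y}\in[1,N).
\]
These workloads are nondecreasing in $y$. Let $\ell:=(2N-1)b$.

\begin{obs}[Paths in a ladder]\label{obs:ladder}
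Every path through the ladder has total workload at most $\ell$ and natural length at most $\ell+yR$. There are $\lfloor p\rfloor$ paths of natural length exactly $\ell+yR$, no two of which share an elastic task. The quantity $\theta(y):=y\lfloor p\rfloor$ satisfies $\theta(1)=1$ and
\[
1-y-\frac1{Ny}\leq\theta(y)\leq1.
\]
\end{obs}
\begin{proof}
A path with $m$ links has $m-1$ elastic tasks, and its spans sum to $N$. Its workload is at most $b(2N-m)+b(m-1)=\ell$. Its natural length is
\[
b\Bigl(2N-2+\sum\min\{1,\sigma/p\}\Bigr)\leq b(2N-2+N/p)=\ell+yR,
\]
with equality if no span exceeds $p$. The residue classes of $\{1,\ldots,N-1\}$ modulo $\lfloor p\rfloor$ give the required paths. The bounds on $\theta$ follow from $\frac{Ny}{1+Ny}\leq yp\leq1$ and $\lfloor p\rfloor>p-1$.
\end{proof}

\subsubsection{Pairing the scales}

A ladder can provide natural length $\ell+z$, at an efficiency $\theta$ close to $1$, while $z$ is well inside $[R/N,R]$. This range accounts for the term $\ln N$. Once $z$ exceeds $R$, the ladder is too short on its own, but it can still supply part of a route. Pairing such ladders with longer ones yields the term $\ln\ln N$.

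The following function specifies the fraction of $z$ that a ladder supplies at \emph{age} $u=\ln(z/R)$. For $u\geq\ln2$, let $r(u):=e^{-u}$. For $u\leq\ln2$, let $r(u)$ be the unique $r\in[1/2,1)$ with
\begin{equation}\label{eq:r}
u=2-\frac1{1-r}-\ln(1-r).
\end{equation}
Then $r$ is a decreasing bijection from $\mathbb{R}$ to $(0,1)$. Differentiating each branch gives
\begin{equation}\label{eq:measure}
\frac{du}{r}=-\frac{dr}{\min\{r,1-r\}^2}.
\end{equation}
This identity has two consequences. First, the derivative of $\ln r(u)$ lies in $[-1,0)$. Hence $y(u):=e^ur(u)$ is nondecreasing, the derivative of $\ln y(u)$ is at most $1$, and $y(u)=1$ for $u\geq\ln2$. Second, define $\bar u$ by $r(\bar u)=1-r(u)$. The involution $u\mapsto\bar u$ exchanges the two sides of $\ln2$ and preserves the measure $du/r(u)$.

\begin{lemma}[Logarithmic lower bound]\label{lem:log}
For all sufficiently large $N$, the supremum of $\STD/\OPT$ over systems of reversal index at most $2N+2$ and depth at most $4N$ is at least $\ln N+\ln\ln N-6$.
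\end{lemma}
\begin{proof}
Let $\eta:=1-r(-\ln N)$. By~\eqref{eq:measure} and~\eqref{eq:r},
\begin{equation}\label{eq:mass}
\int_{-\ln N}^{\ln2}\frac{du}{r(u)}=\frac1\eta-2=\ln N+\ln\frac1\eta\geq\ln N+\ln\ln N.
\end{equation}
The last step uses $1/\eta\geq\ln N$, which follows from the middle equality.

\emph{Construction.} Fix a small $\delta>0$ and a large integer $I$. For $1\leq i\leq I$, take a \emph{left} ladder whose entrance is $\src$ and a \emph{right} ladder whose exit is $\snk$. Both have scale $R_i:=e^{i\delta}$ and rate $\pi_i:=\delta/R_i$, so $D=2I\delta$. At parameter $z$, they have age $u_i:=\ln(z/R_i)$ and setting $y(u_i)$. Write $\ell_i,p_i,\theta_i$ for their values of $\ell,p,\theta$, and note that $y(u_i)R_i=z\,r(u_i)$.

Let $t^*:=2(\ell_I+R_I)$. For all $i,i'$, a rigid \emph{joint} leads from the exit of left ladder $i$ to the entrance of right ladder $i'$. It is \emph{on}, with workload $t^*-\ell_i-\ell_{i'}$, if $r(u_i)+r(u_{i'})\leq1$. Otherwise its workload is $0$. Ages increase with $z$, so all workloads are nondecreasing in $z$. A route has at most $2N+1$ delay-dependent tasks, and at most $4N-1$ tasks in all. We verify the conditions of Lemma~\ref{lem:pack} with $z_0:=R_1/\eta$, $z_1:=R_I/N$, and $\beta:=\sqrt\delta$.

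\emph{Condition 1.} By Observation~\ref{obs:ladder}, a route whose joint is on has workload at most $t^*$ and natural length at most $t^*+z(r(u_i)+r(u_{i'}))\leq t^*+z$. Any other route has natural length, and hence workload, at most $t^*$.

\emph{Condition 2.} Fix $z\in[z_0,z_1]$. For $u\in[-\ln N,\ln(1/\eta)]$, let $i(u)$ be the index with $u\leq u_{i(u)}<u+\delta$. It lies in $\{1,\ldots,I\}$ by the choice of $z_0$ and $z_1$. For $u\in[-\ln N,\ln2]$, we have $\bar u\in[\ln2,\ln(1/\eta)]$. For these $u$, send weight
\[
\theta_{i(u)}\,\frac{du}{z\,r(u)}
\]
through left ladder $i(u)$ and right ladder $i(\bar u)$. Send the same weight through left ladder $i(\bar u)$ and right ladder $i(u)$. Inside ladder $i$, spread the weight evenly over the $\lfloor p_i\rfloor$ paths of Observation~\ref{obs:ladder}.

We have $e^{-\delta}r(u)\leq r(u_{i(u)})\leq r(u)$, and likewise for $\bar u$. Since $r(u)+r(\bar u)=1$, every joint used is on. Every route used has natural length at least $t^*+e^{-\delta}z\geq t^*+(1-\beta^2)z$.

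Next, we bound the weight through a ladder with index $i$ on either side. If it is used as $i(\bar u)$, then $u_i\geq\ln2$, and so $\theta_i=1\geq\theta_{i(u)}$. Since the involution preserves $du/r(u)$, the weight from its two roles together is at most
\[
\theta_i\int_{u_i-\delta}^{u_i}\frac{du}{z\,r(u)}\leq\frac{\theta_i\delta}{z\,r(u_i)}=\frac{\theta_i\delta}{y(u_i)R_i}=\lfloor p_i\rfloor\pi_i.
\]
Thus no elastic task carries more than its rate.

Finally, $y(u)\leq y(u_{i(u)})\leq e^\delta y(u)$. By Observation~\ref{obs:ladder}, the total weight is at least
\[
\frac2z\int_{-\ln N}^{\ln2}\Bigl(\frac1{r(u)}-e^\delta e^u-\frac{e^{-u}}{N\,r(u)^2}\Bigr)du
\ \geq\ \frac2z\bigl(\ln N+\ln\ln N-2e^\delta-4\bigr),
\]
where we used~\eqref{eq:mass} and $r(u)\geq1/2$. So Condition~2 holds with $C=2(\ln N+\ln\ln N-2e^\delta-4)$.

Since $\ln(z_1/z_0)=(I-1)\delta-\ln(N/\eta)$, the ratio $\ln(z_1/z_0)/D$ tends to $1/2$ as $I\to\infty$. Apply Lemma~\ref{lem:pack}, let $I\to\infty$, and then let $\delta\to0$.
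\end{proof}

Theorem~\ref{thm:lower} follows from Lemmas~\ref{lem:two} and~\ref{lem:log}, with $N=\lfloor\kappa/2\rfloor-1$ for the index and $N=\lfloor h/4\rfloor$ for the depth.

\section{Conclusion and Future Work}

For task graphs with a fixed mapping and order, we found exactly which structures guarantee that steady-state operation is power-optimal. For the others, we determined the worst-case loss, as a function of the reversal index, up to an additive constant. A designer whose graph is series-parallel, once the processor orders are included, can restrict attention to a fixed period. In general, doing so loses a factor of at most $\rho(\kappa)$.

Several questions remain. We do not know whether $\Pi(\kappa)=\rho(\kappa)$ for any $\kappa\geq3$. Our lower bounds are worst-case constructions, and we have not measured how much oscillation saves in deployed applications. It would also be interesting to understand loops whose iterations overlap in a pipeline, and loops that may change their mapping from one iteration to the next.

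\end{document}
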